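# A Square-Root Law for the Critical Inverse Temperature of Deep Self-Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

The critical inverse temperature of softmax attention at context length $n$ is determined by the gaps between scores. Different score models give $(\log n)^{1/2}$, $\log n$, $(\log n)^2$, or a power of $n$. We derive the critical scale from the network itself, layer by layer, for wide randomly initialized ReLU transformers with general deterministic inputs. At a sufficiently large inverse temperature, each layer takes the square root of every distance between tokens, up to logarithmic factors. For a broad class of inputs the resulting law is sharp up to constants: a critical layer turns the critical scale $\Lambda$ into $\max\{\sqrt\Lambda,\sqrt{\log n}\}$. The exponents $2$, $1$ and $1/2$ thus occur in consecutive layers of one network, and $1/2$ is the only fixed point. On $k$-dimensional data, layer $\ell\ge1$ has scale $n^{1/(2^\ell k)}$ up to logarithmic factors. We also determine the order of the depth at which an expanding network brings a general input to the equicorrelated configuration assumed in earlier theories.

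## 1 Introduction

Long-context transformers multiply their attention scores by an inverse temperature $\beta$ that grows with the context length. If $\beta$ is too small, a row cannot distinguish its best keys. If it is too large, one key receives all the weight. Proposed scales for the transition include $(\log n)^{1/2}$, $\log n$, $(\log n)^2$, and $n^{2/k}$ for keys on a $k$-dimensional sphere.

Hayase and Karakida (2026) explained this variety by identifying the critical scale $\Lambda$ of an arbitrary given row. In their framework every logarithmic exponent can occur. They left open how $\Lambda$ is produced by a concrete transformer, and in particular how it depends on depth. The difficulty is that the keys of one layer are the outputs of the previous one. They have no prescribed geometry, and they are produced at a temperature where softmax cannot be linearized.

This paper answers the depth question at initialization. The main tool is a two-sided estimate for one layer (Theorem 4.4). Suppose two tokens have correlation $1-\delta$, and the context contains polynomially many well-separated tokens. Once $\beta$ exceeds a large multiple of $\sqrt{\log n}$, the two tokens enter the next layer with correlation $1-\delta'$, where
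$$
\delta'\asymp\min\bigl\{1,\ \sqrt{\delta\log n},\ \beta\delta\sqrt{\log n}\bigr\}.
$$
No independence, symmetry or dimension assumption is made on the tokens. With only two well-separated tokens, the same estimate holds up to logarithmic factors.

The estimate has three consequences.

- The logarithmic exponent of $\Lambda$ follows the flow $\xi\mapsto\max\{\xi/2,1/2\}$ (Theorem 4.7). This holds already at polylogarithmic width (Appendix A).
- Polynomial exponents are also halved at each layer, so about $\log_2\log n$ layers turn a polynomial law into a polylogarithmic one (Theorem 4.10).
- If the MLP is expanding, general inputs become equicorrelated after $O(\log n/\log\beta+\log\log n)$ layers, and the scale is $\sqrt{\log n}$ from then on. This order of depth is optimal (Theorem 4.12).

Section 3 shows the flow in one example, and Section 4 proves the general results.

## 2 Preliminaries

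### 2.1 Notation

Let $n\ge3$ and put $L:=\sqrt{\log n}$. A row $z\in\mathbb R^n$ has softmax weights $p_j(\beta)=e^{\beta z_j}/\sum_ke^{\beta z_k}$. Its gap-counting function and upper-tail accumulation scale are
$$
N(t):=\#\{j:\max_kz_k-z_j\le t\},\qquad \Lambda:=\sup_{t>0}\frac{\log N(t)}t .
$$
Hayase and Karakida (2026, Theorem 4.6) prove that the difference between the two largest weights tends to zero if $\beta/\Lambda\to0$, and that the entropy tends to zero if $\beta/\Lambda\to\infty$. We therefore call $\Lambda$ the critical scale.

Positive constants $c,C$ depend on the architecture and on the constants in the hypotheses. They depend on the depth only when the depth is declared fixed. For large $n$, we write $f\asymp g$ if $cg\le f\le Cg$, and
$$
f\approx g\quad\text{if}\quad(\log n)^{-C}g\le f\le(\log n)^Cg .
$$
For random quantities, $f=O_P(g)$ means that $f/g$ is tight, and $f\asymp_Pg$ means that both ratios are tight.

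**Network.** The input is a family of distinct unit vectors $u_1,\dots,u_n$ with Gram matrix $R^{(0)}$. Fix branch weights $w,\gamma>0$. Let $\varphi(t)\propto\max\{t,0\}-\tau$ have unit Gaussian second moment. The shift $\tau\in\mathbb R$ is fixed, and $\tau=0$ is the usual ReLU.

There are $H$ heads of dimension $d_h$, and the width is $d=Hd_h$. All weight matrices have independent standard Gaussian entries. With $\mathsf N(v)=v/|v|$, the tokens start at $y_j=\mathsf N(W_Eu_j)\in\mathbb R^d$, and layer $\ell=0,1,\dots$ computes
$$
\begin{aligned}
x_j&=\mathsf N\bigl(y_j+\sqrt w\,d^{-1}W_2\varphi(W_1y_j)\bigr),\\
z^h_{ij}&=\langle Q^hx_i,K^hx_j\rangle/\sqrt{d_h},\qquad o_i^h=\sum_j\operatorname{softmax}(\beta_\ell z^h_{i\cdot})_j\,x_j,\\
y_i^{\rm next}&=\mathsf N\bigl(x_i+\sqrt\gamma\,d^{-1}W_O(V^1o_i^1,\dots,V^Ho_i^H)\bigr).
\end{aligned}\tag{2.1}
$$
Here $W_1,W_2,W_O$ are $d\times d$ and $Q^h,K^h,V^h$ are $d_h\times d$.

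**Wide limit.** The body of the paper treats the limit $H,d_h\to\infty$, in which the Gram matrices follow a deterministic recursion (Hron et al., 2020). Appendix A gives a quantitative version.

The MLP step acts on correlations by
$$
\Phi(\rho)=\frac{\rho+w\,\mathbb E\varphi(G)\varphi(G')}{1+w}=\sum_{r\ge0}\phi_r\rho^r,
$$
where $G,G'$ are standard Gaussians with correlation $\rho$. The $\phi_r$ are nonnegative and sum to one. By the arc-cosine formula (Cho and Saul, 2009), $\Phi''(\rho)$ is a positive multiple of $(1-\rho^2)^{-1/2}$, so $\phi_{2r}\asymp r^{-5/2}$. Hence
$$
\phi_1,\phi_2>0,\qquad \Phi'(1)<\infty,\qquad \sum_{r\ge P}\phi_r\ge cP^{-3/2}\quad(P\ge1).\tag{2.2}
$$
Also $\phi_1(1-\rho)\le1-\Phi(\rho)\le\Phi'(1)(1-\rho)$ on $[-1,1]$.

Write $f[\cdot]$ for entrywise application. The *keys* of layer $\ell$ are unit vectors $x_j\in\mathbb R^n$ with Gram matrix $\Sigma^{(\ell)}:=\Phi[R^{(\ell)}]$. We omit the layer index when it is clear. An attention row is $z_j=\langle g,x_j\rangle$, with $g$ standard Gaussian. Its critical scale is $\Lambda^{(\ell)}$, and its almost surely unique maximizer is the *winner* $J$.

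With $\eta$ an independent copy of $g$, set
$$
m(g):=\sum_jp_j(\beta_\ell)x_j,\qquad
\kappa(\rho):=\mathbb E\bigl\langle m(g),m(\rho g+\sqrt{1-\rho^2}\,\eta)\bigr\rangle=\sum_{r\ge0}\kappa_r\rho^r .
$$
The Hermite expansion of $m$ gives $\kappa_r\ge0$, and $\kappa(1)\le1$. The recursion is
$$
R^{(\ell+1)}=\frac{\Sigma^{(\ell)}+\gamma\,\kappa[\Sigma^{(\ell)}]}{1+\gamma\kappa(1)}.\tag{2.3}
$$
The function $\kappa$ depends on $\beta_\ell$ and on the entire key configuration.

**Separations.** Put $\delta_{jk}:=1-\Sigma_{jk}$, $\delta_j:=\min_{k\ne j}\delta_{jk}$ and $\delta_*:=\min_j\delta_j$. At layer $0$, $\delta_{jk}\asymp|u_j-u_k|^2$. Define
$$
D(\delta):=\kappa(1)-\kappa(1-\delta).
$$
This function takes values in $[0,2]$, vanishes at $0$, and is nondecreasing and concave on $[0,1]$. By (2.3) and the Schur product theorem,
$$
\delta^{(\ell+1)}_{jk}\asymp\delta_{jk}+D(\delta_{jk}),\qquad \Sigma^{(\ell+1)}\succeq c\,(\Sigma+\kappa[\Sigma]).\tag{2.4}
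$$

Finally, let $M:=\mathbb E\max_jz_j$ and $\mu:=M/L\le\sqrt2$. Comparison with two keys, and Jensen's inequality with (2.4), give
$$
M\ge\max_{j,k}\sqrt{\delta_{jk}/\pi},\qquad \mu^{(\ell+1)}\ge c\,\mu^{(\ell)}.\tag{2.5}
$$

### 2.2 Related work

| Scale | Setting |
|---|---|
| $(\log n)^{1/2}$ | Gaussian scores on equicorrelated tokens (Giorlandino and Goldt, 2025) |
| $\log n$ | Tied queries and keys (Chen et al., 2025); SSMax (Nakanishi, 2025) |
| $(\log n)^2$ | The empirical YaRN rule (Peng et al., 2023) |
| $n^{2/k}$ | One layer with independent keys on $S^k$ (Bruno et al., 2026) |

*Table 1: Inverse-temperature scales in earlier work.*

*Critical scales.* Hayase and Karakida (2026) treat a given row, and Park (2026) treats retrieval with given correlated distractors. Cowsik et al. (2024) and Giorlandino and Goldt (2025) follow equicorrelated tokens through depth, using an annealed approximation and a random-energy calculation respectively. That configuration has a single distance, so it does not exhibit the flow studied here.

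*Kernel recursions.* Smooth random networks change small distances by a bounded factor per layer (Poole et al., 2016). The closest analogue of our law is due to Di Lillo et al. (2025). They show that the regularity index of a deep network with a rough activation, such as the Heaviside function, decays geometrically with depth. Their kernel map is fixed. Ours has to be estimated for an unknown key set, uniformly in $n$ and $\beta$.

*Disorder chaos.* The function $D$ measures the response of a Gaussian Gibbs measure to a change of its disorder (Chatterjee, 2008). For spherical spin glasses with $N$ spins, Subag (2017) studies the onset of this response at perturbations of size $1/N$ in pure models. El Alaoui et al. (2023) prove stability below that size. A square-root cusp with thermal rounding is known in the physics of random manifolds (Le Doussal et al., 2008). Theorem 4.4 proves such a cusp for ReLU features of an arbitrary finite set.

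Two ideas in its proof have precedents. The use of the ReLU singularity is motivated by the instability criterion of de Almeida and Thouless (1978). Dividing a Gaussian rotation into equal steps follows Kindler and O'Donnell (2012).

## 3 A minimal example: the exponent changes from layer to layer

Take a two-level block input of the kind considered by Hayase and Karakida (2026). Let $n$ be a square, and use $\sqrt n$ mutually orthogonal blocks of $\sqrt n$ tokens, with correlation $1-(\log n)^{-3}$ inside each block. The recursion preserves the block form.

If the within-block separation in some layer is $\delta$, then $\Sigma\succeq\delta I$. Lemmas 4.2(ii) and 4.3 below give
$$
\Lambda\asymp_PL/\sqrt\delta.\tag{3.1}
$$
Run each layer at its own critical scale. Theorem 4.7 then yields Table 2.

| Layer | $0$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|
| Within-block separation | $(\log n)^{-3}$ | $(\log n)^{-1}$ | $1$ | $1$ |
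| Critical scale | $(\log n)^2$ | $\log n$ | $(\log n)^{1/2}$ | $(\log n)^{1/2}$ |

*Table 2: Orders of magnitude in consecutive layers of one network.*

Informally, two queries from one block see scores that differ by about $\sqrt\delta$, while the best block leads the next by about $1/L$. The queries therefore choose different blocks in a fraction of about $L\sqrt\delta$ of the heads. This fraction becomes their new separation. For general keys, the main task is to show that the selected key moves by such large jumps, and not by many small ones.

## 4 Depth theory

### 4.1 Pair measure and the critical scale

**Definition 4.1 (Pair measure).** For a test inverse temperature $b>0$, let $\nu^b_{jk}:=b\,\mathbb E[p_j(b)p_k(b)]$. We regard $\nu^b$ as a measure on ordered pairs, and write $d_{jk}:=|x_j-x_k|=\sqrt{2\delta_{jk}}$.

**Lemma 4.2.** *In every layer and for every $b>0$:*

*(i) $M-L^2/b\le\sum_{j,k}\nu^b_{jk}\delta_{jk}\le M$.*

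*(ii) If $0\preceq B\preceq\Sigma$ has constant diagonal $\sigma^2$, then $\sum_{j,k}\nu^b_{jk}(\sigma^2-B_{jk})\le\sqrt2\,\sigma L$, and every summand is nonnegative.*

*(iii) For every $h>0$, $\sum_{j,k}\nu^b_{jk}\min\{d_{jk}^2,hd_{jk}\}\le CL\sqrt h$.*

*Proof.* Write $z=W+Y$, where $W,Y$ are independent centered Gaussian vectors and $W$ has covariance $B$. Since $\partial p_j/\partial z_k=bp_j(\mathbf 1_{j=k}-p_k)$, Gaussian integration by parts gives
$$
\mathbb E\sum_jp_jW_j=\sum_{j,k}\nu^b_{jk}(\sigma^2-B_{jk}).
$$
The left side is at most $\mathbb E\max_jW_j\le\sqrt2\sigma L$, and $B_{jk}\le\sigma^2$. This proves (ii). For (i), take $B=\Sigma$. The entropy of $p$ is at most $L^2$, so $\max z-L^2/b\le\sum_jp_jz_j\le\max z$.

For (iii), fix $0<t\le2$ and set
$$
P=\lceil2\Phi'(1)/t^2\rceil,\qquad B_{jk}=\sum_{r\ge P}\phi_rR_{jk}^r .
$$
Then $0\preceq B\preceq\Sigma$, and $\sigma^2\ge ct^3$ by (2.2). If $d_{jk}\ge t$ and $R_{jk}\ge0$, then $R_{jk}\le1-1/P$, so $B_{jk}\le\sigma^2/e$. By (ii), these pairs have mass at most $CL/\sigma$. Pairs with $R_{jk}<0$ have $\delta_{jk}\ge\phi_1$, so their mass is at most $CL$ by (i). Thus
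$$
\nu^b\{d_{jk}\ge t\}\le CLt^{-3/2}.
$$
The sum in (iii) is therefore at most $CL\bigl(\int_0^h2t^{-1/2}dt+h\int_h^\infty t^{-3/2}dt\bigr)$, which proves the claim. ∎

The next lemma converts information about the keys into bounds on $\Lambda$.

**Lemma 4.3.** *In every layer:*

*(i) With probability at least $1-1/n$, for all $s>0$,*
$$
\Lambda\ge\frac{\log\#\{k:\delta_{Jk}\le s\}}{4L\sqrt s}.
$$
*In particular, $\Lambda\ge L/6$ and $\Lambda\ge c/(L\sqrt{\delta_J})$ on this event.*

*(ii) $\mathbb P(\Lambda>b)\le3\,\mathbb E\bigl[1-\sum_jp_j(b)^2\bigr]=3\nu^b\{j\ne k\}/b$.*

*(iii) Let $I\subseteq\{1,\dots,n\}$. If $\nu^u\{j\in I,\ k\ne j\}\le V$ for all $u>0$, then $\mathbb P(J\in I,\ \Lambda>b)\le CV\log n/b$.*

*Proof.* (i) A union bound gives $z_j-z_k\le\sqrt6\,Ld_{jk}$ for all pairs, with probability at least $1-1/n$. Every $k$ with $\delta_{Jk}\le s$ is then counted by $N(4L\sqrt s)$. The two special cases are $s=2$ and $s=\delta_J$.

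(ii) If $p_J(b)\ge2/3$, then $(N(t)-1)e^{-bt}\le1/p_J(b)-1\le1/2$. Whenever $N(t)\ge2$, this gives $N(t)\le2(N(t)-1)\le e^{bt}$. Hence $\Lambda\le b$. Now apply Markov's inequality to $1-p_J\le1-\sum_jp_j^2$.

(iii) The function $q(u)=p_J(u)$ increases to $1$. By Jensen's inequality,
$$
uq'(u)=q\sum_{k\ne J}p_k\log\frac q{p_k}\le q(1-q)\log\frac n{1-q}.
$$
If $\Lambda>b$, then $q(b)<2/3$, so $q$ crosses $[2/3,3/4]$ after $b$. It follows that
$$
\int_b^\infty q(1-q)\,\frac{du}u\ge\frac1{12\log(4n)}.
$$
Multiply by $\mathbf 1\{J\in I,\Lambda>b\}$ and use $\mathbb E[\mathbf 1_{J\in I}\,q(u)(1-q(u))]\le V/u$. ∎

### 4.2 The one-layer law

Put $\Psi_\beta(\delta):=\min\{1,\ L\sqrt\delta,\ \beta L\delta\}$.

**Theorem 4.4 (One-layer law).** *There are constants $c,C,K$, depending only on $\Phi$, with the following property. For every configuration with key Gram matrix $\Sigma=\Phi[R]$, every $\beta>0$ and every $\delta\in[0,1]$,*
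$$
D(\delta)\le C\,\Psi_\beta(\delta).
$$
*If $\beta\ge K\mu^{-6}L$, then also*
$$
D(\delta)\ge c\,\mu^{12}\,\Psi_\beta(\delta).
$$

*Proof.* Let $g_t=g\cos t+\eta\sin t$. The process $(g_t,\dot g_t)$ is stationary, and for each $t$ its two components are independent standard Gaussians. We have
$$
2D(1-\cos\theta)=\mathbb E|m(g_\theta)-m(g_0)|^2,
$$
and $1-\cos\theta\asymp\theta^2$ on $[0,\pi/2]$.

Let $\Gamma(g)$ be the covariance matrix of the keys under the weights $p_j(\beta)$, and write $\nu=\nu^\beta$. Then $\nabla m=\beta\Gamma$ and $\operatorname{tr}\Gamma=1-|m|^2\le1$. Lemma 4.2(i) gives
$$
\beta\,\mathbb E\operatorname{tr}\Gamma=\sum_{j,k}\nu_{jk}\delta_{jk}\le M.\tag{4.1}
$$

*Upper bound.* The velocity of $m(g_t)$ is $\beta\Gamma(g_t)\dot g_t$. Since $\|\Gamma\|_{\rm HS}\le\operatorname{tr}\Gamma\le1$, its norm has mean at most $M$ and second moment at most $\beta M$. Together with $|m|\le1$, this gives
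$$
2D(1-\cos\theta)\le\min\{4,\ 2M\theta,\ \beta M\theta^2\}.
$$

*Lower bound: setup.* Let $\theta_0=K\mu^{-6}/\beta$, so that $\theta_0\le1/L$. Fix $\theta\in[\theta_0,1/L]$. For $K$ large we have $\theta\ge1/\beta$ and $\beta\ge2L/\mu$. The second inequality gives $\sum\nu_{jk}\delta_{jk}\ge M/2$.

Let $p$ and $p'$ be the weights at $g_0$ and $g_\theta$. Given $(g,\eta)$, draw indices $j\sim p$ and $k\sim p'$ independently, and put
$$
v=x_k-x_j,\qquad U=\langle\eta,v\rangle .
$$
We show that large values of $|v|$ carry much of the mean of $U$, and then bound the second moment of $U$.

*Large jumps carry the mean.* The weights $p$ do not depend on $\eta$, whereas $\nabla_\eta p'_k=\beta\sin\theta\,p'_k\sum_lp'_l(x_k-x_l)$. For any fixed map $T:\mathbb R^n\to\mathbb R^n$, integration by parts in $\eta$ and symmetrization in $k,l$ give
$$
\mathbb E\langle\eta,T(v)\rangle=\frac{\beta\sin\theta}2\,\mathbb E\sum_{j,k,l}p_jp'_kp'_l\,\bigl\langle x_k-x_l,\ T(x_k-x_j)-T(x_l-x_j)\bigr\rangle.\tag{4.2}
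$$
With $T$ the identity, this gives $\mathbb EU\ge\frac12M\sin\theta$.

Now let $T$ be the nearest-point projection onto the centered ball of radius $h$. It is $1$-Lipschitz and bounded by $h$, so the inner product in (4.2) is at most $\min\{d_{kl}^2,2hd_{kl}\}$. Lemma 4.2(iii) bounds (4.2) by $CL\sqrt h\sin\theta$. Choose $h=c\mu^2$ so that this is at most $\frac14M\sin\theta$.

The vector $v-T(v)$ vanishes for $|v|\le h$ and otherwise equals $(1-h/|v|)v$. Subtracting the two estimates yields
$$
\mathbb E\bigl[|U|\,\mathbf 1\{|v|>h\}\bigr]\ge c\mu L\theta.\tag{4.3}
$$

*The second moment is linear in $\theta$.* Let $Z=\sup_t\max_j|\langle g_t,x_j\rangle|$. Its square is a maximum of $n$ variables with law $\chi_2^2$, so $\mathbb EZ^2\le CL^2$. Put $S_t=\langle\dot g_t,m(g_t)\rangle$. Then $\mathbb ES_t^2\le1$ and
$$
\dot S_t=\beta\langle\dot g_t,\Gamma(g_t)\dot g_t\rangle-\langle g_t,m(g_t)\rangle\ge-Z .
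$$
Hence $Y_t:=S_t+tZ$ is nondecreasing. Its increments are stationary, because $Z$ is invariant under shifts of $t$.

Take $a=\lceil1/(L\theta)\rceil$ steps of length $\theta$, so that $a\theta\le2/L$. The square of a sum of nonnegative increments is at least the sum of their squares. Therefore
$$
a\,\mathbb E(Y_\theta-Y_0)^2\le\mathbb E(Y_{a\theta}-Y_0)^2\le C .
$$
Since $\theta^2\mathbb EZ^2\le CL\theta$, we obtain $\mathbb E(S_\theta-S_0)^2\le CL\theta$. Now use $\dot g_0=\eta$ to write
$$
U=(S_\theta-S_0)+\langle\dot g_\theta,x_k-m(g_\theta)\rangle-\langle\dot g_0,x_j-m(g_0)\rangle+\langle\dot g_0-\dot g_\theta,x_k\rangle .
$$
Each middle term has second moment $\mathbb E\operatorname{tr}\Gamma\le M/\beta\le CL\theta$. The last term is at most $\theta Z$ in absolute value, because $\ddot g_t=-g_t$. Thus
$$
\mathbb EU^2\le CL\theta.\tag{4.4}
$$

*Conclusion.* By (4.3), (4.4) and Cauchy–Schwarz, $\mathbb P(|v|>h)\ge c\mu^2L\theta$. Hence $\mathbb E|v|^2\ge c\mu^6L\theta$. Conditional independence of the two indices gives
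$$
\mathbb E|v|^2=2D(1-\cos\theta)+2\,\mathbb E\operatorname{tr}\Gamma .
$$
By (4.1), the last term is at most $2\sqrt2\,\mu^6L\theta/K$. For $K$ large enough,
$$
D(1-\cos\theta)\ge c\mu^6L\theta\qquad(\theta_0\le\theta\le1/L).
$$
Above this range, monotonicity gives $D(\delta)\ge c\mu^6$. Below it, concavity gives
$$
D(\delta)\ge\delta\,\frac{D(1-\cos\theta_0)}{1-\cos\theta_0}\ge c\mu^{12}\beta L\delta .
$$
The three ranges together prove the lower bound. ∎

The MLP matters in this theorem. If the keys were the vertices of a normalized hypercube, we would have $\mu\asymp1$, but $D(\delta)\to\frac2\pi\arccos(1-\delta)$ as $\beta\to\infty$. For small $\delta$, this is below $\Psi_\beta(\delta)$ by a factor of order $L$.

We will also use a coarser form of the theorem. If $\mu\approx1$ and $\beta\ge1$, then
$$
\delta+D(\delta)\approx\min\{\sqrt\delta,\ \beta\delta\}\qquad(0\le\delta\le2).\tag{4.5}
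$$
For $\delta>1$, both sides are of order one. If $\beta<K\mu^{-6}L$, then $\beta\approx1$ and the term $\delta$ supplies the lower bound. Theorem 4.4 covers everything else.

Separation alone gives $\Lambda=O_P(L/\delta_*)$, by Lemmas 4.2(i) and 4.3(ii). The sharp bound uses the high-degree terms of $\kappa$, which pass into the covariance of the next layer.

**Lemma 4.5.** *Let $\delta_{jk}$ and $D$ refer to layer $\ell$, and let $\tilde\nu^b$ be the pair measure of layer $\ell+1$. For $0<s\le1$ and $b>0$,*
$$
\tilde\nu^b\{\delta_{jk}\ge s\}\le C\min\Bigl\{\frac Ls,\ \frac{L^2\sqrt s}{D(s)^{3/2}}\Bigr\}.
$$

*Proof.* The first bound follows from (2.4) and Lemma 4.2(i). For the second we may assume $D(s)>0$. There is a constant $C_1\ge1$ such that
$$
\sum_r\kappa_r\min\{1,r/P\}\le C_1L/\sqrt P\qquad(P>0).\tag{4.6}
$$
For $P<1$ this is immediate. For $P\ge1$ the left side is at most $2D(1/P)$, and Theorem 4.4 applies.

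Choose $\sqrt P=D(s)/(2C_1Ls)$. By (4.6), the terms $r\le P$ contribute at most $C_1Ls\sqrt P=D(s)/2$ to $D(s)=\sum_r\kappa_r(1-(1-s)^r)$. By (2.4), the matrix
$$
B_{jk}=c\sum_{r>P}\kappa_r\Sigma_{jk}^r
$$
satisfies $0\preceq B\preceq\Sigma^{(\ell+1)}$. By (4.6), its diagonal is $\sigma^2\le CL^2s/D(s)$. If $s\le\delta_{jk}\le1$, then $\sigma^2-B_{jk}\ge cD(s)$. Lemma 4.2(ii) bounds the mass of these pairs by $C\sigma L/D(s)$, as required.

Pairs with $\delta_{jk}>1$ have mass at most $CL$ by the first bound. This is absorbed, since $D(s)^{3/2}\le D(s)\le CL\sqrt s$. ∎

### 4.3 Flow of the logarithmic exponent

**Definition 4.6.** A sequence of inputs is *rich* if, for some $c>0$, it contains at least $n^c$ tokens with pairwise separations at least $c$. It is *crowded* if, for some $c>0$, every token has at least $n^c$ tokens within separation $\delta_*^{(0)}/c$.

The input of Section 3 has both properties. So does every input with $\delta_*^{(0)}\asymp1$. Define
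$$
X_0:=\max\Bigl\{L,\ L\big/\sqrt{\delta_*^{(0)}}\Bigr\},\qquad X_{\ell+1}:=\max\{L,\sqrt{X_\ell}\}.
$$

**Theorem 4.7 (Square-root law).** *Fix $\ell$.*

*(a) If the input is crowded, then for every choice of inverse temperatures, $\Lambda^{(\ell)}\ge cX_\ell$ with probability at least $1-1/n$.*

*(b) If the input is rich, $\ell\ge1$, and $\beta_i\ge cX_i$ for all $i<\ell$, then $\delta_*^{(\ell)}\asymp(L/X_\ell)^2$ and $\Lambda^{(\ell)}=O_P(X_\ell)$.*

*In particular, suppose the input is rich and crowded, and no earlier layer is subcritical, in the sense that $\Lambda^{(i)}=O_P(\beta_i)$ for $i<\ell$. Then $\Lambda^{(\ell)}\asymp_PX_\ell$ for $\ell\ge1$.*

*Proof.* Put $s_i=(L/X_i)^2$. Then $s_0\asymp\delta_*^{(0)}$ and $s_{i+1}=\min\{1,L\sqrt{s_i}\}$.

*Lower bound on the scale.* By (2.4) and the upper bound in Theorem 4.4, a pair with $\delta^{(0)}_{jk}=O(s_0)$ has $\delta^{(\ell)}_{jk}=O(s_\ell)$. In particular $\delta_*^{(\ell)}\le Cs_\ell$. For a crowded input, every possible winner has $n^c$ tokens within separation $Cs_\ell$. Lemma 4.3(i) proves (a).

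*Upper bound on the scale.* Sudakov's minoration states that $a$ keys at pairwise distance at least $r$ force $M\ge cr\sqrt{\log a}$. Richness and (2.5) therefore give $\mu^{(i)}\ge c$ for $i\le\ell$.

Assume inductively that $\delta_*^{(i)}\ge cs_i$. We prove that
$$
\delta_*^{(i+1)}\ge cs_{i+1},\qquad \sup_b\tilde\nu^b\{j\ne k\}\le CX_{i+1},\tag{4.7}
$$
where $\tilde\nu^b$ belongs to layer $i+1$.

If $\beta_i<K(\mu^{(i)})^{-6}L$, then $X_i\le CL$, so $\delta_*^{(i)}\ge c$. In this case (2.4) and the first bound of Lemma 4.5 give (4.7).

Otherwise put $s=\min\{\delta_*^{(i)},L^{-2}\}$. Then $\beta_i\sqrt s\ge c$, and Theorem 4.4 gives
$$
D(s)\ge cL\sqrt s\ge cs_{i+1}.
$$
The first part of (4.7) follows from (2.4) and the monotonicity of $D$ on $[0,1]$. For the second part, Lemma 4.5 gives
$$
\tilde\nu^b\{j\ne k\}\le\frac{CL}{(L\sqrt s)^{1/2}}\le\frac{CL}{\sqrt{s_{i+1}}}=CX_{i+1}.
$$
Lemma 4.3(ii) now proves (b). For the last assertion, (a) and $\Lambda^{(i)}=O_P(\beta_i)$ imply $\beta_i\ge cX_i$. ∎

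**Corollary 4.8 (Exponent flow).** *Let the input be rich, let $\beta_i\ge cX_i$, and fix $\ell\ge1$. If the input is crowded and $X_0\asymp(\log n)^\xi$, then*
$$
\Lambda^{(\ell)}\asymp_P(\log n)^{\max\{2^{-\ell}\xi,\ 1/2\}}.
$$
*Without crowdedness, if $\delta_*^{(0)}\ge(\log n)^{-A}$ and $2^\ell\ge1+A$, then $\Lambda^{(\ell)}\asymp_P\sqrt{\log n}$.*

*Proof.* We have $X_\ell=\max\{L,X_0^{2^{-\ell}}\}$. In the second case $X_\ell=L$, and Lemma 4.3(i) supplies the lower bound. ∎

**Corollary 4.9 (Depth selects the exponent).** *Let the input be rich and crowded, and let layers $0$ and $1$ share an inverse temperature $\beta$. If it is critical in both, meaning $\Lambda^{(0)}\asymp_P\beta\asymp_P\Lambda^{(1)}$, then $\beta\asymp\sqrt{\log n}$.*

*Proof.* Theorem 4.7 gives $cX_0\le\beta\asymp\max\{L,\sqrt{X_0}\}$, which forces $X_0\asymp L$. ∎

Under the hypotheses of both parts of Theorem 4.7, a head with tied queries and keys placed at layer $\ell$ has the rows of $\Sigma^{(\ell)}$ as its scores. Their critical scale is of order $\log n/s_\ell=X_\ell^2$. The tied exponent therefore flows to $1$, the value found by Chen et al. (2025).

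For block inputs, (3.1) and Theorem 4.4 also describe subcritical layers. If $\beta=(\log n)^{\xi_\beta}$ with $\xi_\beta>1/2$, one layer acts on the exponent by
$$
\xi\longmapsto\max\Bigl\{\frac12,\ \frac\xi2,\ \xi-\frac{\xi_\beta}2-\frac14\Bigr\}.
$$

### 4.4 General inputs and polynomial scales

Fix $A\ge1$. Call an input *admissible* if $\delta_*^{(0)}\ge n^{-A}$ and some pair has $\delta^{(0)}_{jk}\ge1/A$. Nothing else is assumed about the input in this subsection, and the depth may grow with $n$.

**Theorem 4.10.** *Let the input be admissible and $1\le\ell\le A\log\log n$. Suppose that*
$$
\beta_i\ge\max\bigl\{1,\ (\log n)^{-A}(\delta_*^{(i)})^{-1/2}\bigr\}\qquad(i<\ell).\tag{4.8}
$$
*Then $\delta^{(\ell)}_{jk}\approx(\delta^{(0)}_{jk})^{2^{-\ell}}$ for every pair. With probability at least $1-1/\log n$, a row of layer $\ell$ with winner $J$ satisfies*
$$
\Lambda^{(\ell)}\approx\bigl(\delta_J^{(0)}\bigr)^{-2^{-\ell-1}}.
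$$
*The logarithmic factors are uniform in $\ell$.*

*Proof.* By (2.5), $\mu^{(i)}\ge c^{i+1}/L\ge(\log n)^{-C}$ throughout the range. Then (2.4), (4.5) and (4.8) give
$$
\bigl|\log\delta^{(i+1)}_{jk}-\tfrac12\log\delta^{(i)}_{jk}\bigr|\le C\log\log n\qquad(j\ne k).
$$
Earlier errors are halved at every step, so the total error is at most $2C\log\log n$. This proves the first claim. Lemma 4.3(i) then gives the lower bound on $\Lambda^{(\ell)}$.

For the upper bound, consider the $O(\log n)$ dyadic numbers $s\in[\delta_*^{(\ell-1)}/2,1]$. Put $I_s=\{j:\delta_j^{(\ell-1)}\ge s\}$. Lemma 4.5 and (4.5), applied to layer $\ell-1$, give
$$
\tilde\nu^b\{j\in I_s,\ k\ne j\}\le\frac{CL^2\sqrt s}{(s+D(s))^{3/2}}\le(\log n)^Cs^{-1/4}.
$$
Apply Lemma 4.3(iii) and a union bound. With the required probability, $J\in I_s$ implies $\Lambda^{(\ell)}\le(\log n)^{C+4}s^{-1/4}$ for all these $s$. The largest $s$ with $J\in I_s$ is at least $\delta_J^{(\ell-1)}/2$, and the first claim finishes the proof. ∎

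For $i\ge1$, condition (4.8) asks, up to logarithmic factors, that $\beta_i$ reach the critical scale of a row won by a member of the closest pair.

**Corollary 4.11 (Fixed dimension).** *Let the input lie on $S^k$, with $k$ fixed and all nearest-neighbor distances of order $n^{-1/k}$. Under (4.8), for $1\le\ell\le A\log\log n$,*
$$
\Lambda^{(\ell)}\approx n^{1/(2^\ell k)}
$$
*with probability tending to one.*

This is Theorem 4.10 with $\delta_j^{(0)}\asymp n^{-2/k}$. Within this range of depths, the scale is polylogarithmic exactly when $2^\ell\ge c\log n/\log\log n$ for some $c>0$.

### 4.5 The equicorrelated configuration as an attractor

At unbounded depth we need to prevent all tokens from merging. Call the architecture *expanding* if $\Phi'(1)>1+\gamma$. For example, the centered ReLU, with $\tau=1/\sqrt{2\pi}$, has $\mathbb E\varphi'(G)^2=\pi/(\pi-1)$. It is expanding for $w=1$ and $\gamma\le1/5$.

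**Theorem 4.12.** *Let the architecture be expanding and the input admissible. Let all layers use the same $\beta\ge(\log n)^{C_0}$, where $C_0$ is a sufficiently large constant. Put*
$$
T_n:=\frac{\log n}{\log\beta}+\log\log n .
$$

*(a) For every $\ell\ge CT_n$ there is $\rho_\ell\le1-c$ such that*
$$
\max_{j\ne k}|\Sigma^{(\ell)}_{jk}-\rho_\ell|\le(\log n)^{-2}.
$$
*Moreover $\Lambda^{(\ell)}\asymp_P\sqrt{\log n}$, with tightness uniform in these $\ell$.*

*(b) If $\delta_j^{(0)}\le n^{-1/A}$ for all $j$, then for each $\ell\le cT_n$ we have $\Lambda^{(\ell)}\ge e^{\sqrt{\log n}}$ with probability at least $1-1/n$.*

*Proof.* *Separation.* By (2.3), $1-R^{(\ell+1)}_{jk}\ge\delta^{(\ell)}_{jk}/(1+\gamma)$. Use the slope of $\Phi$ near $1$, and the bound $1-\Phi(\rho)\ge\phi_1(1-\rho)$ elsewhere. This gives constants $\lambda>1$ and $c_*>0$ with
$$
\delta^{(\ell+1)}_{jk}\ge\min\{\lambda\delta^{(\ell)}_{jk},\ c_*\}.\tag{4.9}
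$$
The largest separation thus stays bounded below. By (2.5), estimate (4.5) holds at every depth, and for a constant $C_1$,
$$
\delta_*^{(\ell+1)}\ge(\log n)^{-C_1}\min\bigl\{(\delta_*^{(\ell)})^{1/2},\ \beta\delta_*^{(\ell)}\bigr\}.
$$

Take $C_0\ge\max\{1,2C_1\}$. While $\delta_*\le(\log n)^{-4C_1}$, each layer either multiplies $\delta_*$ by at least $\sqrt\beta$, or multiplies $\log(1/\delta_*)$ by at most $3/4$. This stage lasts $O(T_n)$ layers. By (4.9), after $O(\log\log n)$ further layers we have $\delta_*\ge c_*$ permanently. Lemmas 4.2(i) and 4.3 then give $\Lambda^{(\ell)}\asymp_PL$.

*Equalization.* Since $\Phi\ge-1+\phi_2$ on $[-1,1]$, (2.3) gives $R^{(\ell+1)}_{jk}\ge-1+\phi_2/(1+\gamma)$. After the separation stage, all off-diagonal entries of $R^{(\ell)}$ therefore lie in a fixed compact interval inside $(-1,1)$.

Both $\Phi$ and $\zeta\mapsto(\zeta+\gamma\kappa(\zeta))/(1+\gamma\kappa(1))$ are holomorphic self-maps of the unit disc. By the Schwarz–Pick lemma, neither increases hyperbolic distance. The map $\Phi$ is not an automorphism of the disc, since $\Phi''$ is unbounded near $1$. Its hyperbolic derivative is therefore at most some $q<1$ on the compact interval.

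Each layer thus multiplies the hyperbolic diameter of the off-diagonal entries by at most $q$. Another $O(\log\log n)$ layers prove (a).

*Optimality.* By (2.4) and Theorem 4.4, one layer maps a separation $\delta$ to at most $CL\min\{\sqrt\delta,\beta\delta\}$. Hence, for large $n$,
$$
\delta_j^{(\ell)}\le\min\bigl\{\beta^{2\ell}n^{-1/A},\ CL^2n^{-2^{-\ell}/A}\bigr\}.
$$
If $\ell\le cT_n$, then $\ell\le2c\log n/\log\beta$ or $\ell\le2c\log\log n$. For $c$ small, either case gives $\delta_j^{(\ell)}\le e^{-3L}$ for all $j$. Lemma 4.3(i) proves (b). ∎

## 5 Discussion and Conclusion

A single attention row can have any critical exponent, but the exponents of successive layers are linked. At initialization, a layer that resolves its keys also pulls nearby tokens apart, which lowers the inverse temperature needed by the next layer. Large logarithmic exponents and polynomial laws are transient in such a network. The scale that persists is $\sqrt{\log n}$ for independent queries and keys, and $\log n$ for a tied head reading the same representation. Theorem 4.12 also derives the equicorrelated geometry that earlier signal-propagation theories start from, and shows how temperature and depth trade off in reaching it.

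**Limitations and open problem.** All results concern random weights. They do not explain the exponents measured in trained models, and the dependence of $\Lambda$ on training time remains open. The lower bound in Theorem 4.4 uses the kink of the ReLU through (2.2), so smooth activations are not covered. Absolute position embeddings can be included in the input, but rotary embeddings are not treated. For general inputs the law is proved only up to logarithmic factors. Under a causal mask we prove that the same limiting scale is reached (Appendix B), but not the two-sided law at intermediate depths.

## References

- Bruno, G., Chen, S., Lin, Z., Polyanskiy, Y., and Rigollet, P. (2026). Scaling limits of long-context transformers. arXiv:2605.08505.
- Chatterjee, S. (2008). Chaos, concentration, and multiple valleys. arXiv:0810.4221.
- Chen, S., Lin, Z., Polyanskiy, Y., and Rigollet, P. (2025). Critical attention scaling in long-context transformers. arXiv:2510.05554.
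- Cho, Y., and Saul, L. (2009). Kernel methods for deep learning. *NeurIPS*.
- Cowsik, A., Nebabu, T., Qi, X.-L., and Ganguli, S. (2024). Geometric dynamics of signal propagation predict trainability of transformers. arXiv:2403.02579.
- de Almeida, J., and Thouless, D. (1978). Stability of the Sherrington–Kirkpatrick solution of a spin glass model. *J. Phys. A* 11.
- Di Lillo, S., Marinucci, D., Salvi, M., and Vigogna, S. (2025). Fractal and regular geometry of deep neural networks. arXiv:2504.06250.
- El Alaoui, A., Montanari, A., and Sellke, M. (2023). Shattering in pure spherical spin glasses. arXiv:2307.04659.
- Giorlandino, A., and Goldt, S. (2025). Two failure modes of deep transformers and how to avoid them. arXiv:2505.24333.
- Hayase, T., and Karakida, R. (2026). A unified framework for critical scaling of inverse temperature in self-attention. arXiv:2605.12697.
- Hron, J., Bahri, Y., Sohl-Dickstein, J., and Novak, R. (2020). Infinite attention: NNGP and NTK for deep attention networks. *ICML*.
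- Kindler, G., and O'Donnell, R. (2012). Gaussian noise sensitivity and Fourier tails. *CCC*.
- Le Doussal, P., Müller, M., and Wiese, K. (2008). Cusps and shocks in the renormalized potential of glassy random manifolds. *Phys. Rev. B* 77.
- Nakanishi, K. (2025). Scalable-Softmax is superior for attention. arXiv:2501.19399.
- Park, H. (2026). Beyond multiplicity correction: sharp retrieval thresholds for attention with correlated distractors. arXiv:2610.34682.
- Peng, B., Quesnelle, J., Fan, H., and Shippole, E. (2023). YaRN: efficient context window extension of large language models. arXiv:2309.00071.
- Poole, B., Lahiri, S., Raghu, M., Sohl-Dickstein, J., and Ganguli, S. (2016). Exponential expressivity in deep neural networks through transient chaos. *NeurIPS*.
- Subag, E. (2017). The geometry of the Gibbs measure of pure spherical spin glasses. *Invent. Math.* 210.

## A Finite width

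**Proposition A.1.** *Fix $\ell$ and $A$. Suppose $\delta_*^{(0)}\ge(\log n)^{-A}$ and $1\le\beta_i\le(\log n)^A$ for $i<\ell$. If $H,d_h\ge(\log n)^C$ for a sufficiently large $C$, then the bounds on $\Lambda^{(\ell)}$ in Theorem 4.7(a), Theorem 4.7(b) and Corollary 4.8 hold for any fixed row and head of the network (2.1). The probability in part (a) becomes $1-O(1/n)$.*

*Proof.* Put $\varepsilon=L/\sqrt{\min\{H,d_h\}}$. Let $\hat\Sigma^{(i)}$ be the Gram matrix of the vectors $x_j$ in layer $i$ of (2.1), and let $e_i=\|\hat\Sigma^{(i)}-\Sigma^{(i)}\|_{\max}$.

Condition successively on the preceding weights. With the scalings in (2.1), each inner product produced by $W_E$, $\varphi(W_1\cdot)$, $W_2$, $K^h$, the concatenated $V^h$, or $W_O$ is an average of at least $d_h$ independent variables with bounded subexponential norms. Cross terms with the residual stream are centered Gaussians of variance $O(1/d)$. The quantity $H^{-1}\sum_h\langle o^h_j,o^h_k\rangle$ is an average of $H$ independent bounded variables.

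Bernstein's inequality and a union bound place all these quantities within $C\varepsilon$ of their conditional means, with probability $1-O(1/n)$. The norms being normalized are then bounded above and below. Normalization and $\Phi$ therefore enlarge the errors by at most a constant factor.

It remains to compare the mean of one head with its wide limit. Given $K^h$ and the tokens, the scores are centered Gaussian with
$$
\mathbb E[z^h_{aj}z^h_{a'k}]=\hat\Sigma_{aa'}\tilde\Sigma_{jk},\qquad \tilde\Sigma_{jk}:=\langle K^hx_j,K^hx_k\rangle/d_h .
$$
Integrating Bernstein's bound gives $\mathbb E\|\tilde\Sigma-\hat\Sigma\|_{\max}\le C\varepsilon$.

For $|B_{jk}|\le1$, let $F(z,z')=\sum_{j,k}B_{jk}p_jp'_k$, where $p,p'$ are the softmax weights of $z,z'$ at inverse temperature $b$. Each second partial derivative of $F$ is $b^2$ times a joint central moment of $B_{jk}$ and two index indicators. Since $\sum_a|\mathbf 1_{j=a}-p_a|\le2$, their absolute values sum to at most $Cb^2$. The Gaussian interpolation formula then gives, for any two covariance matrices $\Omega,\Omega'$,
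$$
|\mathbb E_\Omega F-\mathbb E_{\Omega'}F|\le Cb^2\|\Omega-\Omega'\|_{\max}.\tag{A.1}
$$

Consequently $e_0\le C\varepsilon$ and $e_{i+1}\le C\beta_i^2(e_i+\varepsilon)$. The conditional covariance $\tilde\Sigma$ of the chosen row is thus within $(\log n)^{-C'}$ of $\Sigma^{(\ell)}$, where $C'$ can be made as large as we wish.

The proof of Lemma 4.3(i) uses only upper bounds on the variances of $z_j-z_k$, so the lower bounds on $\Lambda^{(\ell)}$ carry over. For the upper bound, apply (A.1) to $1-\sum_jp_j(b)^2$ with $b=uX_\ell$ and $u$ fixed. The error is $o(1)$. Lemma 4.3(ii) and (4.7) give $\mathbb P(\Lambda^{(\ell)}>uX_\ell)\le C/u+o(1)$. ∎

## B Causal masking

Suppose query $i$ attends only to keys $j\le i$. Define $m_i$, $\kappa_i$ and $D_i$ from these keys. Let $g_1,\dots,g_n$ be jointly Gaussian and centered, with $\mathbb Eg_ig_k^\top=\Sigma_{ik}I$, and regard $o_i=m_i(g_i)$ as an element of $L^2$. In the wide limit, (2.3) is replaced by the Gram matrix of the normalizations of
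$$
v_i=(x_i,\sqrt\gamma\,o_i).
$$
Let $\Lambda^{(\ell)}$ refer to the last row.

**Proposition B.1.** *Assume that $\delta^{(0)}_{12}\ge1/A$. Under the hypotheses of Theorem 4.10, the causal network satisfies*
$$
\delta^{(\ell)}_{jk}\ge(\log n)^{-C}(\delta^{(0)}_{jk})^{2^{-\ell}}.
$$
*Under the hypotheses of Theorem 4.12, it satisfies $\Lambda^{(\ell)}\asymp_P\sqrt{\log n}$ for $\ell\ge CT_n$.*

*Proof.* We have $1\le|v_i|^2\le1+\gamma$. Comparing the first components of the normalized vectors gives
$$
1-R^{(\ell+1)}_{ik}\ge\frac{\delta_{ik}}{|v_i||v_k|}\ge\frac{\delta_{ik}}{1+\gamma}.
$$
Hence $\delta^{(\ell)}_{12}\ge c^{\ell+1}$, and (4.9) holds for expanding architectures.

Each $v_i$ is recovered from its normalization by dividing by the norm of the first component. That norm is at least $(1+\gamma)^{-1/2}$, so the recovery map is Lipschitz. Therefore
$$
\delta^{(\ell+1)}_{ik}\ge c\bigl(\delta_{ik}+\mathbb E|o_i-o_k|^2\bigr).
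$$
Let $i<k$ and $\delta_{ik}\le1$. Since $o_i$ is a function of $g_i$,
$$
\mathbb E|o_i-o_k|^2\ge\mathbb E\bigl|o_k-\mathbb E[o_k\mid g_i]\bigr|^2=\kappa_k(1)-\kappa_k(\Sigma_{ik}^2)\ge D_k(\delta_{ik}).
$$

The proof of Theorem 4.4 uses $n$ only as an upper bound on the number of keys, so the theorem applies to the first $k$ keys. These include keys $1$ and $2$. By the first inequality in (2.5), they have $\mu\approx1$ under either set of hypotheses. Thus
$$
\delta^{(\ell+1)}_{ik}\ge(\log n)^{-C}\min\{\sqrt{\delta_{ik}},\ \beta_\ell\delta_{ik}\},
$$
and this is immediate when $\delta_{ik}>1$. The lower bounds on separations in the proofs of Theorems 4.10 and 4.12 use only this inequality and (4.9). Lemmas 4.2(i) and 4.3 then give the claim about $\Lambda^{(\ell)}$. ∎
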